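# The cost of an arbitrary starting point in non-interior continuation methods for monotone semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-interior continuation method may be started anywhere. We ask how many iterations this freedom can cost for the method of Chen and Tseng, applied to monotone semidefinite linear complementarity problems, including semidefinite linear programs. Our upper bounds concern the Chen-Harker-Kanzow-Smale and smoothed Fischer-Burmeister functions, and need no interior point or nondegeneracy. On every solvable problem, the original line search, with optional pure Newton acceleration of at most quadratic order, reduces the residual to $\epsilon$ in $O(1/\epsilon)$ iterations. Convergence is linear under a Lipschitzian error bound. With an explicit stepsize and reduction parameter $\sigma<1/2$, $O(1+d_0/\mu_0+\ln(\mu_0/\epsilon))$ iterations suffice on every solvable problem. Here $d_0$ is the initial distance to the solution set, $\mu_0$ is the initial smoothing parameter, and the constant depends only on the matrix order and the parameters of the method. The term $d_0/\mu_0$ cannot be avoided: after a perturbation of size $\delta$, a warm start on a $2\times2$ program takes $\Omega(1/\delta)$ iterations under every stepsize rule that stays in the usual neighborhood with smoothing parameter $O(\delta)$. For $\sigma>2/3$ and Chen-Mangasarian smoothing, convergence can be sublinear on a fixed problem.

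**Key words.** semidefinite complementarity problem – non-interior continuation – warm start – iteration complexity – lower bound – global linear convergence

## 1. Introduction

Chen and Tseng [5] extended non-interior continuation from complementarity problems over the nonnegative orthant to problems over the positive semidefinite cone. They proved global convergence under conditions that keep the iterates bounded. They proved a linear rate when the inverse Jacobians are uniformly bounded, which they verified for strongly monotone problems. Their experiments, however, were on semidefinite linear programs (SDLP), which are not strongly monotone. There they met stepsizes below $10^{-4}$, and found that interior-point methods were generally faster at resolving a perturbed problem [5, Sec. 10]. The second finding is curious, since a method that accepts any starting point seems well suited to warm starts. In this paper we ask how many iterations an arbitrary starting point can cost.

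We use the notation of [5]. Thus $\mathcal S$ is the space of symmetric $n\times n$ matrices with a fixed block-diagonal structure, $\mathcal S_+$ is its positive semidefinite cone, $\langle x,y\rangle:=\mathrm{tr}[xy]$, and $\|\cdot\|$ is the Frobenius norm. Let $E:\mathcal S\times\mathcal S\to\mathcal S$ be affine, with zero set $\mathcal A$. We assume that $\mathrm{dist}(z,\mathcal A)\le\|E(z)\|$ for all $z$, and that $\mathcal A$ is *monotone*:
$$\langle x-x',y-y'\rangle\ge0\qquad\forall (x,y),(x',y')\in\mathcal A .$$
The problem is to find $z=(x,y)$ with
$$x\in\mathcal S_+,\quad y\in\mathcal S_+,\quad\langle x,y\rangle=0,\quad E(x,y)=0. \tag{1}$$
Its solution set $\mathcal Z$ is assumed nonempty throughout.

One instance is $E(x,y)=F(x)-y$ with $F$ affine and monotone. Another is the SDLP with cost $c$ and primal constraint $P(x-d)=0$, where $P$ is an orthogonal projection on $\mathcal S$. For SDLP we take $E(x,y)=P(x-d)+(I-P)(y-c)$. When all blocks have size one, (1) is a monotone linear complementarity problem (LCP).

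Let $\mathcal{CM}$ be the class of convex continuously differentiable $g:\Re\to\Re$ with $0<g'<1$, $g(\tau)\to0$ as $\tau\to-\infty$, and $g(\tau)-\tau\to0$ as $\tau\to\infty$. The smoothing functions of [5] are the Chen-Mangasarian functions [4]
$$\phi_\mu(x,y):=x-\mu g((x-y)/\mu),\qquad g\in\mathcal{CM}, \tag{2}$$
and the smoothed Fischer-Burmeister (FB) function [9]
$$\phi_\mu(x,y):=x+y-(x^2+y^2+2\mu^2I)^{1/2}. \tag{3}$$
The Chen-Harker-Kanzow-Smale (CHKS) function is (2) with $g(\tau)=(\tau+\sqrt{\tau^2+4})/2$. Let $\phi_0:=\lim_{\mu\downarrow0}\phi_\mu$, and for $\beta>0$ put
$$H_\mu(z):=(\phi_\mu(z),E(z)),\qquad\mathcal N_\beta:=\{(z,\mu):\mu>0,\ \|H_\mu(z)\|\le\beta\mu\}.$$
The method moves within $\mathcal N_\beta$ along the Newton direction and the pure Newton direction,
$$w:=-\nabla H_\mu(z)^{-1}H_\mu(z),\qquad\hat w:=-\nabla H_\mu(z)^{-1}H_0(z). \tag{4}$$
A step $\theta w$ is accompanied by the reduction of $\mu$ to $(1-\sigma\theta)\mu$, where $\sigma\in(0,1)$ is fixed.

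Sec. 2 studies the directions (4) for the CHKS and FB functions, and Sec. 3 states the algorithms. Our results are as follows.

- For these two functions, the method with its original line search satisfies $\mu_t=O(1/t)$ (Prop. 1). The pure Newton acceleration is allowed if it reduces $\mu$ at most quadratically. Under a Lipschitzian error bound, and hence on every solvable monotone LCP, the rate is linear (Prop. 2).
- For the same functions and $\sigma<1/2$, an explicit stepsize gives an R-linear rate that does not depend on the data, after a delay of order $1+\mathrm{dist}(z^0,\mathcal Z)/\mu_0$ (Prop. 3). No line search is needed.
- On a family of $2\times2$ SDLPs, a delay of this order occurs for every function (2) or (3) and every stepsize rule that stays in $\mathcal N_\beta$ and does not increase $\mu$ (Prop. 4). Thus both upper bounds are sharp over arbitrary starting points, and the method is not polynomial in the input length (Cor. 2).
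- For $\sigma>2/3$ and any function (2), convergence can be sublinear on a fixed, strictly feasible problem with a unique solution (Prop. 5).

The classical linear convergence results for LCP and its nonlinear version [1, 3, 16] rest on uniform bounds for the inverse Jacobians, and the complexity bound of [2] involves a condition number of the matrix. Huang [8] obtained a linear rate under assumptions that do not force uniqueness. Zhao and Li [18] weakened the conditions for global convergence by regularizing the path. Hotta, Inaba and Yoshise [7] proved a bound of order $\epsilon^{-6}\ln(1/\epsilon)$ for a related CHKS method on monotone LCP. Polynomial bounds were obtained by Xu and Burke [17], whose iterates are interior, and recently by Dai, Diao, Liu and Zhang [6]. The latter prove an $O(\sqrt n\ln(1/\epsilon))$ bound for a new CHKS method, with a neighborhood based on self-concordance, on strictly feasible symmetric cone programs. Our dependence on $n$ is weaker than theirs (see Cor. 1). On the other hand, we keep the direction and neighborhood of [5], allow any start in $\mathcal N_\beta$, need no strict feasibility, and cover monotone problems and the FB function. We know of no earlier lower bound for the method of [5].

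Several tools are borrowed. Lemma 2 develops the computation in [5, Eq. (23)], which is related to the existence theory for interior-point directions in [15]. Pairing the iterate with a fixed solution is standard for infeasible interior-point methods [11, 13]. Permenter [12] uses a similar pairing, with a stepsize governed by a squared scaled norm, in a geodesic interior-point method. The mechanism behind the lower bounds is akin to the Maratos effect.

We write $x\bullet y:=(xy+yx)/2$ and, for $p\succ0$, $|u|_p:=\|p^{-1/2}up^{-1/2}\|$. Note that $\pm u\preceq|u|_p\,p$. The orthogonal projection of $z$ onto $\mathcal A$ is $z^\circ=(x^\circ,y^\circ)$, and $[\cdot]_+$ is the projection onto $\mathcal S_+$. We define
$$\Gamma(z):=\langle x^\circ,y^\circ\rangle,\qquad\mathrm{res}(z):=\|x-[x-y]_+\|+\|z-z^\circ\| .$$
The function $\Gamma$ is convex because $\mathcal A$ is monotone. For SDLP it is the duality gap of $z^\circ$, which may be negative here. Finally, let $\varrho:=g(0)$ for (2) and $\varrho:=\sqrt2$ for (3). By [5, Lemma 1 and Cor. 1],
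$$\phi_\nu(z)\succeq\phi_\mu(z),\qquad\|\phi_\nu(z)-\phi_\mu(z)\|\le\sqrt n\varrho(\mu-\nu)\qquad(0\le\nu\le\mu). \tag{5}$$

## 2. Properties of the Newton directions

In Secs. 2, 4 and 5, $\phi_\mu$ is the CHKS or the FB function. As in [10], the two can be written together. With $\kappa:=0$ for CHKS and $\kappa:=1/2$ for FB,
$$\phi_\mu(x,y)=\frac{x+y-s}{2(1-\kappa)},\qquad s:=\big((x+y)^2-4(1-\kappa)(x\bullet y-\mu^2I)\big)^{1/2}. \tag{6}$$
Put $b:=\kappa\beta^2$ and $K:=5n+4b^2$. To each $(z,\mu)$ we attach
$$r:=\phi_\mu(z),\qquad p:=x-r,\qquad q:=y-r .$$
The first lemma shows that $(p,q)$ is an interior pair, even when $z$ is not.

**Lemma 1.** (a) *For all $z$ and $\mu>0$,*
$$p\bullet q=\mu^2I+\kappa r^2,\qquad s=p+q+2\kappa r. \tag{7}$$
*Moreover $0\prec p\preceq2s$, $0\prec q\preceq2s$ and $s\succeq\sqrt2\mu I$.*

(b) *If $(z,\mu)\in\mathcal N_\beta$, then the singular values of $p^{1/2}q^{1/2}$ lie in $[\mu,\mu\sqrt{1+b}]$, and*
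$$\|z^\circ-(p,q)\|\le\sqrt3\beta\mu,\qquad\mathrm{res}(z)\le(2\beta+\sqrt{n+b})\mu .$$

*Proof.* (a) We have $s=x+y-2(1-\kappa)r$, which is the second identity. Squaring it and comparing with (6) gives the first. For CHKS, $2p=s+(x-y)$, $2q=s-(x-y)$ and $s^2=(x-y)^2+4\mu^2I$. For FB, $p=s-y$, $q=s-x$ and $s^2=x^2+y^2+2\mu^2I$. The inequalities follow from the operator monotonicity of the square root.

(b) The squared singular values are the eigenvalues of $pq$. If $pq\xi=\lambda\xi$ for a real unit vector $\xi$, then $\lambda=\xi^T(p\bullet q)\xi\in[\mu^2,(1+b)\mu^2]$. Next,
$$\|z^\circ-(p,q)\|\le\|E(z)\|+\sqrt2\|r\|\le\sqrt3\beta\mu .$$
Finally, $x-[x-y]_+=r+m$, where $m:=p-[p-q]_+=q-[q-p]_+$. Since $p,q\succeq0$,
$$\|m\|^2=\langle p-[p-q]_+,\,q-[q-p]_+\rangle\le\langle p,q\rangle\le(n+b)\mu^2 .\qquad\square$$

For the rest of this section we fix $(z,\mu)\in\mathcal N_\beta$.

**Lemma 2.** *If $u,v,u',v',f\in\mathcal S$ satisfy $q\bullet u+p\bullet v=f+u'\bullet v'$, then*
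$$\langle u,v\rangle+\frac{\mu^2}4\max\{|u|_p,|v|_q\}^2\le\frac{\|f\|^2}{2\mu^2}+(1+b)\mu^2|u'|_p^2|v'|_q^2 .$$

*Proof.* Let $h\in\mathcal S$ solve $p\bullet h=u$, and put $A:=\|p^{1/2}hq^{1/2}\|$. Pairing the hypothesis with $h$ gives
$$\langle q\bullet h,p\bullet h\rangle+\langle u,v\rangle=\langle h,f\rangle+\mathrm{tr}[hu'v'] .$$
Expanding the first term and using (7), we get
$$\langle q\bullet h,p\bullet h\rangle=\tfrac12A^2+\tfrac12\langle h^2,p\bullet q\rangle\ge\tfrac12A^2+\tfrac12\mu^2\|h\|^2 .$$
On the right, $\langle h,f\rangle\le\frac12\mu^2\|h\|^2+\|f\|^2/(2\mu^2)$, and by Lemma 1(b),
$$\begin{aligned}\mathrm{tr}[hu'v']&=\mathrm{tr}\big[(q^{1/2}hp^{1/2})(p^{-1/2}u'p^{-1/2})(p^{1/2}q^{1/2})(q^{-1/2}v'q^{-1/2})\big]\\&\le\tfrac14A^2+(1+b)\mu^2|u'|_p^2|v'|_q^2 .\end{aligned}$$
Lemma 1(b) also gives $|u|_p\le\|p^{1/2}hp^{-1/2}\|\le A/\mu$. This proves the bound with $|u|_p$, and the bound with $|v|_q$ is symmetric. $\square$

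Differentiating (7), we see that $\nabla\phi_\mu(z)(\Delta x,\Delta y)=-\rho$ implies
$$q\bullet\Delta x+p\bullet\Delta y=-s\bullet\rho. \tag{8}$$
Lemma 2 and monotonicity therefore show that $\nabla H_\mu(z)$ is invertible. For the Newton direction $w=(\Delta x,\Delta y)$, define
$$u:=\Delta x+r,\qquad v:=\Delta y+r,\qquad\omega:=\max\{|u|_p,|v|_q\}. \tag{9}$$
Then $z+w=(p+u,q+v)$ and, by (7) and (8),
$$q\bullet u+p\bullet v=-2\kappa r^2. \tag{10}$$
The next two lemmas show that $\omega$ controls both the gap at $z+w$ and the linearization error.

**Lemma 3.** *The points $z+w$ and $z+\hat w$ lie in $\mathcal A$, and*
$$\Gamma(z+w)\le(K-\omega^2/4)\mu^2,\qquad\Gamma(z+\hat w)\le K\mu^2 .$$

*Proof.* Both points lie in $\mathcal A$ because $E$ is affine. Write either one as $(p+\tilde u,q+\tilde v)$. By (8),
$$q\bullet\tilde u+p\bullet\tilde v=f:=-2\kappa r^2-s\bullet(\rho-r),$$
where $\rho=r$ for $w$ and $\rho=\phi_0(z)$ for $\hat w$. In the second case $\rho-r=(s-s_0)/(2-2\kappa)$, where $s_0:=(s^2-4(1-\kappa)\mu^2I)^{1/2}$ commutes with $s$. Hence $0\preceq s\bullet(\rho-r)\preceq2\mu^2I$ in both cases. It follows that $\|f\|\le2(b+\sqrt n)\mu^2$ and
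$$\langle p+\tilde u,q+\tilde v\rangle=\mathrm{tr}[p\bullet q+f]+\langle\tilde u,\tilde v\rangle\le n\mu^2+\langle\tilde u,\tilde v\rangle .$$
Now apply Lemma 2 with $u'=v'=0$. $\square$

**Lemma 4.** *For $\theta\ge0$, let $e:=\phi_\mu(z+\theta w)-(1-\theta)r$ and $X:=(1+b)(1+\omega^2)\theta^2$.*

(a) *If $8(1+b)(1+\omega^2)\theta\le1$, then $\|e\|\le8X\mu$.*

(b) *If $34(1+b)^2(1+\omega^2)\theta\le1$, then $\max\{|e|_p,|e|_q\}\le34(1+b)X$.*

*Proof.* (a) Let $s_\theta$ be the square root in (6) at $z+\theta w$. Its linearization at $\theta=0$ is $\hat s:=s+\theta(u+v-2\kappa r)$, and $\hat s-s_\theta=2(1-\kappa)e$. The matrix $\hat s^2-s_\theta^2$ is a quadratic polynomial in $\theta$ with no constant or linear term. Its leading coefficient is $4(1-\kappa)(u\bullet v-\kappa r^2)$. Hence, with $m:=\hat s+s_\theta$,
$$m\bullet e=Y:=2\theta^2(u\bullet v-\kappa r^2).$$
By Lemma 1(a) and the bound on $\theta$,
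$$m\succeq\hat s\succeq\big(1-\theta(4\omega+\sqrt b)\big)s\succeq s/2 .$$
In an eigenbasis of $m$ we have $|e_{ij}|=2|Y_{ij}|/(m_{ii}+m_{jj})\le|Y_{ij}|/\sqrt{m_{ii}m_{jj}}$. Thus $\|e\|\le|Y|_m\le2|Y|_s$. Next,
$$s^{-1/2}uvs^{-1/2}=(s^{-1/2}p^{1/2})(p^{-1/2}up^{-1/2})(p^{1/2}q^{1/2})(q^{-1/2}vq^{-1/2})(q^{1/2}s^{-1/2}),$$
so Lemma 1 gives $|u\bullet v|_s\le2\sqrt{1+b}\,\omega^2\mu$. Also $|\kappa r^2|_s\le b\mu$. Therefore
$$\|e\|\le4\theta^2\mu\big(2\sqrt{1+b}\,\omega^2+b\big)\le8X\mu .$$

(b) Let $\eta:=\max\{|e|_p,|e|_q\}$. The pair attached to $(z+\theta w,\mu)$ is
$$(p+\theta u-e,\ q+\theta v-e). \tag{11}$$
Substituting it into (7) and using (10), we obtain
$$q\bullet e+p\bullet e=f+(\theta u-e)\bullet(\theta v-e),\qquad f:=-\kappa\big[\theta^2r^2+(2(1-\theta)r+e)\bullet e\big].$$
By (a), together with $8X\le1$ and $\kappa(2\beta+1)\le1+b$, we have $\|f\|\le9(1+b)X\mu^2$. Since $\langle e,e\rangle\ge0$, Lemma 2 yields
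$$\eta\le13(1+b)X+2\sqrt{1+b}\,(\theta\omega+\eta)^2\le17(1+b)X+4(1+b)\eta^2 .$$
Over the stated range of $\theta$ we have $272(1+b)^2X<1$, so this inequality excludes the value $\eta=1/(8(1+b))$. As $\eta$ is continuous in $\theta$ and vanishes at $\theta=0$, it stays below that value. Hence $\eta\le17(1+b)X+\eta/2$. $\square$

For $\bar z=(\bar x,\bar y)\in\mathcal Z$, monotonicity gives
$$\langle x',y'\rangle\ge\langle x',\bar y\rangle+\langle y',\bar x\rangle\qquad\forall(x',y')\in\mathcal A. \tag{12}$$
Define $V(z,\mu):=\langle p,\bar y\rangle+\langle q,\bar x\rangle\ge0$.

**Lemma 5.** *For every $\bar z\in\mathcal Z$, the following hold.*

(a) $\Gamma(z)\ge-2\beta\mu\|\bar z\|$.

(b) $V(z,\mu)\le(n+5\beta^2)\mu^2+2\beta\mu\|z-\bar z\|$.

(c) $\omega\le2\sqrt K+4V(z,\mu)/\mu^2$.

*Proof.* (a) By (12) and Lemma 1(b), $\Gamma(z)\ge V(z,\mu)-\sqrt3\beta\mu\|\bar z\|$.

(b) By Lemma 1(b),
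$$0\le\langle x^\circ-\bar x,y^\circ-\bar y\rangle\le\langle p-\bar x,q-\bar y\rangle+\sqrt3\beta\mu\big(\|z-\bar z\|+\sqrt2\beta\mu\big)+\tfrac32\beta^2\mu^2 .$$
Moreover $\langle p-\bar x,q-\bar y\rangle\le(n+b)\mu^2-V(z,\mu)$.

(c) We have $p+u\succeq-\omega p$ and $q+v\succeq-\omega q$. So (12) and Lemma 3 give $(K-\omega^2/4)\mu^2\ge-\omega V(z,\mu)$, which implies (c). $\square$

## 3. Algorithm description

Fix $\beta>0$, $\psi\in(0,1)$ and $\sigma>0$ such that
$$\gamma:=(1-\sigma)\beta-\sqrt n\varrho\,\sigma>0 .$$
This is exactly the parameter range of [5]. We denote by $w^t,\hat w^t,\omega_t$ the quantities (4) and (9) at $(z^t,\mu_t)$.

**Algorithm 1.** *Start from any $(z^0,\mu_0)\in\mathcal N_\beta$. Let $\pi$ satisfy $\mu^2/\Lambda\le\pi(\mu)\le(1-\sigma)\mu$ on $(0,\mu_0]$ for some $\Lambda>0$. At iteration $t$, take as $\theta_t$ the first member of $1,\psi,\psi^2,\dots$ for which*
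$$(z^t+\theta_tw^t,(1-\sigma\theta_t)\mu_t)\in\mathcal N_\beta. \tag{13}$$
*Then set*
$$(z^{t+1},\mu_{t+1}):=(1-\alpha_t)\big(z^t+\theta_tw^t,(1-\sigma\theta_t)\mu_t\big)+\alpha_t\big(z^t+\hat w^t,\pi(\mu_t)\big),$$
*with any $\alpha_t\in[0,1]$ that keeps this pair in $\mathcal N_\beta$.*

This covers [5, Algorithm 1] with the acceleration analyzed in [5, Prop. 2]. It also covers the unaccelerated method, for which $\alpha_t=0$ and we may take $\Lambda=\mu_0/(1-\sigma)$. In every case $\Lambda\ge\mu_0/(1-\sigma)$. The total stepsize $\vartheta_t:=\alpha_t+(1-\alpha_t)\theta_t$ satisfies
$$(1-\vartheta_t)\mu_t\le\mu_{t+1}\le(1-\sigma\vartheta_t)\mu_t. \tag{14}$$

The second algorithm replaces the line search by a formula.

**Algorithm 2.** *Let $\sigma<1/2$ and $\lambda:=\min\{\gamma,1-2\sigma\}/(34(1+b)^2)$. Start from any $(z^0,\mu_0)\in\mathcal N_\beta$, and set*
$$\theta_t:=\frac{\lambda}{1+\omega_t^2},\qquad z^{t+1}:=z^t+\theta_tw^t,\qquad\mu_{t+1}:=(1-\sigma\theta_t)\mu_t .$$

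**Lemma 6.** *Let $\phi_\mu$ be the CHKS or FB function, and let $\lambda_0:=\min\{1,\gamma\}/(8(1+b))$. If $(z^t,\mu_t)\in\mathcal N_\beta$, then (13) holds whenever $0\le\theta_t\le\lambda_0/(1+\omega_t^2)$. Hence both algorithms are well defined and stay in $\mathcal N_\beta$, and in Algorithm 1,*
$$\theta_t(1+\omega_t^2)\ge\tau:=\psi\lambda_0. \tag{15}$$

*Proof.* We have $H_\mu(z+\theta w)=(1-\theta)H_\mu(z)+(e,0)$, and $\|e\|\le\gamma\theta\mu$ by Lemma 4(a). By (5),
$$\|H_{(1-\sigma\theta)\mu}(z+\theta w)\|\le(1-\theta)\beta\mu+\gamma\theta\mu+\sqrt n\varrho\sigma\theta\mu=(1-\sigma\theta)\beta\mu .\qquad\square$$

By Lemma 1(b), the bounds on $\mu_t$ in the next two sections also bound $\mathrm{res}(z^t)$. In particular, every cluster point of $\{z^t\}$ is a solution. We do not assume or assert that $\{z^t\}$ is bounded.

## 4. Global convergence analysis of the line search

By (15), a short step can occur only when $\omega_t$ is large. By Lemma 3, it then lowers $\Gamma$ by a fixed multiple of $\mu_t^2$, up to terms proportional to the stepsize. Since $\Gamma$ is bounded below on the neighborhood, this cannot happen too often.

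**Proposition 1.** *Let $\phi_\mu$ be the CHKS or FB function, and let $\bar z\in\mathcal Z$. Then Algorithm 1 satisfies*
$$\mu_t\le\frac{24D}{\sigma\tau(t+1)}\quad\forall t,\qquad\text{where}\quad D:=\max\{\Gamma(z^0)/\mu_0,\ K\Lambda\}+2\beta\|\bar z\| .$$

*Proof.* The point $z^{t+1}$ is a convex combination of $z^t$, $z^t+w^t$ and $z^t+\hat w^t$. The convexity of $\Gamma$ and Lemma 3 give
$$\Gamma(z^{t+1})\le(1-\vartheta_t)\Gamma(z^t)+K\vartheta_t\mu_t^2-\tfrac14(1-\alpha_t)\theta_t\omega_t^2\mu_t^2 .$$
We also have
$$\mu_{t+1}-(1-\vartheta_t)\mu_t=(1-\alpha_t)\theta_t(1-\sigma)\mu_t+\alpha_t\pi(\mu_t)\ge\vartheta_t\mu_t^2/\Lambda .$$
Put $\chi_t:=\Gamma(z^t)/\mu_t$ and $\ell_t:=(1-\vartheta_t)\mu_t/\mu_{t+1}\in[1-\vartheta_t,1]$. Dividing the first inequality by $\mu_{t+1}\le\mu_t$, we obtain
$$\chi_{t+1}\le\ell_t\chi_t+(1-\ell_t)K\Lambda-\tfrac14(1-\alpha_t)\theta_t\omega_t^2\mu_t .$$
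Hence $\chi_t\le\max\{\chi_0,K\Lambda\}$ for all $t$. By Lemma 5(a), all the $\chi_t$, together with $K\Lambda$, lie in an interval of length $D$. By (15),
$$(1-\alpha_t)\theta_t\omega_t^2\ge(1-\alpha_t)(\tau-\theta_t)\ge\tau-\vartheta_t .$$
Therefore
$$\tfrac14\tau\mu_t\le\chi_t-\chi_{t+1}+(D+\mu_0/4)\vartheta_t. \tag{16}$$

Consider $T$ consecutive indices with $\mu_t\in(\nu/2,\nu]$. By (14), the corresponding $\vartheta_t$ sum to at most $1+(\ln2)/\sigma$. Summing (16) and using $D\ge K\Lambda\ge5\mu_0$ gives
$$\tfrac18T\tau\nu\le D+1.05D\big(1+(\ln2)/\sigma\big)\le3D/\sigma .$$
Apply this with $\nu=2\epsilon,4\epsilon,8\epsilon,\dots$. It follows that at most $24D/(\sigma\tau\epsilon)$ indices have $\mu_t>\epsilon$. Letting $\epsilon\uparrow\mu_t$ completes the proof. $\square$

The next result uses a local version of the error bound A1 of [5], with exponent one. It needs no bound on $\nabla H_\mu(z)^{-1}$ or on $\mathcal Z$.

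**Proposition 2.** *Let $\phi_\mu$ be the CHKS or FB function. Suppose there exist $\eta,\epsilon_0>0$ such that $\mathrm{dist}(z,\mathcal Z)\le\eta\,\mathrm{res}(z)$ whenever $\mathrm{res}(z)\le\epsilon_0$. Then Algorithm 1 satisfies $\sup_t\mu_{t+1}/\mu_t<1$. In particular, this holds for every solvable monotone LCP, and so for every solvable linear program.*

*Proof.* By Prop. 1 and Lemma 1(b), $\mathrm{dist}(z^t,\mathcal Z)/\mu_t$ is bounded for large $t$. Lemma 5(b),(c), with $\bar z$ the solution nearest to $z^t$, shows that $\{\omega_t\}$ is bounded. The claim follows from (14) and (15).

For an LCP, the map $z\mapsto(x-[x-y]_+,z-z^\circ)$ is piecewise affine. Its inverse is a polyhedral multifunction, and is therefore locally upper Lipschitzian at $0$ by Robinson's theorem [14]. This is the required error bound. $\square$

## 5. Global linear convergence with the explicit stepsize

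With the steps of Algorithm 2, no error bound is needed. Roughly, $V$ contracts by the factor $1-\theta$ and $\mu^2$ by the factor $1-2\sigma\theta$. This is why we require $\sigma<1/2$.

**Proposition 3.** *Let $\phi_\mu$ be the CHKS or FB function, and let $\sigma<1/2$. Then Algorithm 2 satisfies, for all $t$,*
$$t\le\frac4\lambda\left[n+5\beta^2+2\beta\,\frac{\mathrm{dist}(z^0,\mathcal Z)}{\mu_0}+\frac{3K}{\sigma}\ln\frac{\mu_0}{\mu_t}\right].$$
*In particular, $\limsup_{t\to\infty}\mu_t^{1/t}\le\exp(-\sigma\lambda/(12K))$, a bound that depends only on $n,\beta,\sigma$ and the choice of $\phi_\mu$.*

*Proof.* Define $V$ using the solution nearest to $z^0$. Consider one iteration and drop the index $t$. By (5), lowering $\mu$ with $z$ fixed lowers $p$ and $q$ in the semidefinite order, and so does not increase $V$. By (11), the new value $V^+$ therefore satisfies
$$V^+\le(1-\theta)V+\theta\big(\langle p+u,\bar y\rangle+\langle q+v,\bar x\rangle\big)-\langle e,\bar x+\bar y\rangle .$$
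By (12) and Lemma 3, the middle term is at most $\theta(K-\omega^2/4)\mu^2$. By Lemma 4(b) and the choice of $\lambda$,
$$-e\preceq(1-2\sigma)\theta p,\qquad-e\preceq(1-2\sigma)\theta q .$$
Hence
$$V^+\le(1-2\sigma\theta)V+\theta(K-\omega^2/4)\mu^2 .$$
Divide by $(1-\sigma\theta)^2\mu^2$, noting that $\max\{1/2,1-2\sigma\theta\}\le(1-\sigma\theta)^2\le1$. For $U_t:=V(z^t,\mu_t)/\mu_t^2\ge0$ we obtain
$$U_{t+1}\le U_t+2K\theta_t-\tfrac14\theta_t\omega_t^2\le U_t+3K\theta_t-\tfrac14\lambda .$$
Summation gives $\lambda t/4\le U_0+3K\sum_{i<t}\theta_i$. Finally, $\sigma\sum_{i<t}\theta_i\le\ln(\mu_0/\mu_t)$, and Lemma 5(b) bounds $U_0$. $\square$

**Corollary 1.** *Take $z^0=0$, $\beta=2\sqrt n$, $\sigma=1/4$, and a positive $\mu_0\ge\max\{\|E(0)\|,\mathrm{dist}(0,\mathcal Z)\}/\sqrt n$. For $0<\epsilon\le\mu_0/2$, Algorithm 2 reaches $\mu_t\le\epsilon$ within $O(n\ln(\mu_0/\epsilon))$ iterations for the CHKS function, and within $O(n^4\ln(\mu_0/\epsilon))$ iterations for the FB function. The implied constants are absolute.*

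*Proof.* We have $\|H_{\mu_0}(0)\|^2\le3n\mu_0^2$ and $\gamma>1$. Also $b=0$ for CHKS and $b=2n$ for FB. Substitute into Prop. 3. $\square$

## 6. Lower bounds

Let $\mathcal S$ consist of the symmetric $2\times2$ matrices, and let $J:=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. For $\delta>0$, consider the SDLP
$$\min\ \delta\langle J,x\rangle\quad\text{subject to}\quad\mathrm{tr}[x]=1,\quad x\in\mathcal S_+. \tag{17}$$
Here $\mathcal A=\{(x,y):\mathrm{tr}[x]=1,\ y\in\delta J+\Re I\}$. The program and its dual are strictly feasible. The unique solution is $\bar x=(I-J)/2$, $\bar y=\delta(I+J)$, and it is strictly complementary.

The primal feasible set is a disk. Near a nonoptimal boundary point, the Newton direction is almost tangent to the boundary. A step of length $\theta$ then leaves the disk by about $\theta^2$, whereas the neighborhood tolerates only $O(\delta)$.

**Proposition 4.** *Let $\phi_\mu$ be given by (2) with any $g\in\mathcal{CM}$, or by (3), and fix $\beta,L>0$. There exists $c_0>0$ such that the following holds for (17) with $0<\delta\le c_0$. Let $(z^t,\mu_t)\in\mathcal N_\beta$, $t=0,1,\dots$, be any sequence such that*
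$$x^0=\mathrm{diag}[1,0],\qquad\|y^0\|\le L\delta,\qquad\mu_t\le L\delta\quad\forall t,$$
*and such that each $z^{t+1}-z^t$ is a nonnegative combination of $w^t$ and $\hat w^t$. Then*
$$\mu_t\ge\delta/(3\beta)\quad\text{and}\quad\|x^t-\bar x\|\ge0.9\qquad\text{for all }t\le c_0/\delta .$$

*Proof.* All constants depend only on $\phi_\mu,\beta,L$, and $\delta$ is taken sufficiently small. We write $A\asymp B$ when $A/B$ lies between two positive constants. The directions (4) exist by [5, Lemmas 6 and 7, and Sec. 9], and they preserve the equation $\mathrm{tr}[x]=1$. Call $(z,\mu)\in\mathcal N_\beta$ *trapped* if
$$\mu\le L\delta,\quad\mathrm{tr}[x]=1,\quad\|x-x^0\|\le0.1,\quad\det x\le\delta,\quad\|y\|\le(L+1)\delta .$$
For both (2) and (3) we have $x\succ\phi_\mu(z)$. Hence every $(z,\mu)\in\mathcal N_\beta$ with $\mu\le L\delta$ and $\mathrm{tr}[x]=1$ satisfies
$$x\succeq-\beta L\delta I,\qquad\det x\ge-C\delta. \tag{18}$$

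*Step 1: the directions at a trapped point.* The eigenvalues of $x$ are $1+O(\delta)$ and $O(\delta)$. We work in an eigenbasis of $x-y$ for (2), and of $x^2+y^2$ for (3). We order and orient it to be close to the standard basis. In this basis,
$$x_{11}=1+O(\delta),\qquad x_{12},x_{22}=O(\delta),\qquad0.9\le J_{12}\le1 .$$
For (3) we even have $x_{12}=O(\delta^2)$, because $x_{12}=(x^2)_{12}=-(y^2)_{12}$.

Let $\rho$ be $\phi_\mu(z)$ or $\phi_0(z)$. Then $\rho=O(\delta)$ by (5). Also $\rho_{12}=y_{12}$ for (2), and $\rho_{12}=y_{12}+O(\delta^2)$ for (3). Membership in $\mathcal N_\beta$ thus gives $|y_{12}|\le\beta\mu+O(\delta^2)$ and $|y_{12}-\delta J_{12}|\le\beta\mu$. Therefore
$$\mu\ge\delta/(3\beta). \tag{19}$$

The direction $(\Delta x,\Delta y)$ corresponding to $\rho$ satisfies $\Delta x_{11}=-\Delta x_{22}$ and $\Delta y=\delta J-y+\zeta I$ for some $\zeta\in\Re$. We claim that
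$$-\Delta x_{12}\asymp1,\qquad\Delta x_{22}=O(\delta),\qquad\Delta y=O(\delta). \tag{20}$$

Suppose first that $\phi_\mu$ is given by (2). Let $a_1=1+O(\delta)$ and $a_2=O(\delta)$ be the eigenvalues of $x-y$. Put $g^-_\mu(\tau):=\mu g(\tau/\mu)-\tau>0$. By [5, Lemma 2(a)],
$$(1-B_{ij})\Delta x_{ij}+B_{ij}\Delta y_{ij}=-\rho_{ij},$$
where
$$B_{ii}=g'(a_i/\mu),\qquad1-B_{12}=\frac{g_\mu^-(a_2)-g_\mu^-(a_1)}{a_1-a_2}.$$
By (19), $a_2/\mu$ is bounded, while $a_1/\mu\to\infty$ as $\delta\to0$. Hence $1-B_{12}\asymp\delta$ and $B_{11}(1-B_{22})\asymp1$. The off-diagonal equation reads
$$(1-B_{12})\Delta x_{12}=-\delta J_{12}+O(\delta^2).$$
The diagonal equations form a system for $(\Delta x_{22},\zeta)$ with bounded coefficients and right side $O(\delta)$. Its determinant has modulus at least $B_{11}(1-B_{22})$. This proves (20).

Suppose next that $\phi_\mu$ is given by (3). In (8), $s$ is diagonal, $q=s-x$ and $p=s-y$. By (19),
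$$q_{11},q_{12}=O(\delta^2),\quad q_{22}\asymp\delta,\quad s_{11},p_{11}=1+O(\delta),\quad s_{22},p_{12},p_{22}=O(\delta).$$
Put $M:=1+|\Delta x_{12}|+(|\Delta x_{22}|+|\zeta|)/\delta$. The $(1,1)$, $(1,2)$ and $(2,2)$ entries of (8) give, respectively,
$$\frac\zeta\delta=O(1+\delta M),\qquad\frac{\mathrm{tr}[q]}\delta\Delta x_{12}=-J_{12}+O(\delta M),\qquad\frac{\Delta x_{22}}\delta=O\Big(1+|\Delta x_{12}|+\frac{|\zeta|}\delta\Big).$$
Thus $M=O(1+\delta M)$, so $M=O(1)$, and (20) follows again.

*Step 2: the iterates stay trapped.* The estimates (20) pass to convex combinations of $w$ and $\hat w$. Write $z^{t+1}-z^t$ as $\vartheta_t\ge0$ times such a combination. We have
$$\det(x+\vartheta\Delta x)=\det x+\vartheta\big(x_{11}\Delta x_{22}+x_{22}\Delta x_{11}-2x_{12}\Delta x_{12}\big)-\vartheta^2\big(\Delta x_{12}^2+\Delta x_{22}^2\big).$$
So, if iterate $t$ is trapped, there are constants $C,c>0$ with
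$$\det x^{t+1}\le\det x^t+C\delta\vartheta_t-c\vartheta_t^2,\qquad\|x^{t+1}-x^t\|\le C\vartheta_t,\qquad\|y^{t+1}-y^t\|\le C\delta\vartheta_t. \tag{21}$$

Iterate $0$ is trapped. Suppose iterates $0,\dots,T-1$ are trapped, where $T\le c_0/\delta$, and let $S:=\sum_{t<T}\vartheta_t$. By (18), (21) and the Cauchy-Schwarz inequality,
$$S^2\le T\sum_{t<T}\vartheta_t^2\le C'T\delta(1+S)\le C'c_0(1+S).$$
For small $c_0$ this forces $CS\le0.1$. Then (21) shows that iterate $T$ is trapped. The conclusion follows from (19) and $\|x^0-\bar x\|=1$. $\square$

The point $z^0=(\mathrm{diag}[1,0],0)$ solves (17) with zero cost. Prop. 4 therefore describes a warm start after a perturbation of size $\delta$, and the lower bound grows as the perturbation shrinks.

If $\beta>\sqrt2\varrho$, then (5) shows that $(z^0,\mu_0)\in\mathcal N_\beta$ for $\mu_0=\sqrt2\delta/(\beta-\sqrt2\varrho)$. For this start, $\mathrm{dist}(z^0,\mathcal Z)/\mu_0\asymp1/\delta$, and the constant $D$ of Prop. 1 stays bounded when $\Lambda$ does. Thus the term $\mathrm{dist}(z^0,\mathcal Z)/\mu_0$ in Prop. 3 has the optimal order. Taking $\epsilon=\delta/(4\beta)$ shows the same for the $O(1/\epsilon)$ count in Prop. 1, as a bound uniform over problems and starting points.

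Prop. 4 also covers the extra reductions of $\mu$ used in the implementation in [5, Sec. 10]. It persists with a cost of norm about one. To see this, append a scalar block with cost $1$ and no equality constraint, started at its solution. The Newton equations decouple, and the stepsizes in Prop. 4 are arbitrary.

The same effect occurs from a cold start.

**Corollary 2.** *Let $\phi_\mu$ be given by (2) or (3), and consider the $2\times2$ SDLP*
$$\min\ Rx_{11}\quad\text{subject to}\quad x_{11}=x_{22},\quad x_{12}=1,\quad x\in\mathcal S_+ .$$
*Start at $x^0=I$ and $y^0=c=\mathrm{diag}[R,0]$. As in [5, Sec. 10], take $\mu_0=\|H_0(z^0)\|/4$ and $\beta=1.5\|H_{\mu_0}(z^0)\|/\mu_0$. There exists $c_1>0$ such that, for all large $R$, Algorithm 1 has $\mu_t\ge c_1$ for all $t\le c_1R$.*

*Proof.* The numbers $\mu_0$ and $\beta$ are bounded independently of $R$. Exchange $x$ and $y$. This preserves (3), and in (2) it replaces $g$ by the function $\tau+g(-\tau)$, which is again in $\mathcal{CM}$. Now divide $z$ and $\mu$ by $R$. By homogeneity we obtain (17) with $\delta=1/R$, started at $(\mathrm{diag}[1,0],\delta I)$. Apply Prop. 4, using an upper bound for $\beta$. $\square$

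Finally, we show that the linear rate of Prop. 3 cannot hold for all admissible $\sigma$. Values $\sigma>2/3$ are admissible when $\beta>2\sqrt n\varrho$. On $2\times2$ matrices, let
$$E(x,y)=F(x)-y,\qquad F(x):=\mathrm{diag}[x_{11}-1,\ x_{22}]. \tag{22}$$
This problem is monotone and strictly feasible. Its only solution is $(\mathrm{diag}[1,0],0)$.

**Proposition 5.** *Let $\phi_\mu$ be given by (2) with any $g\in\mathcal{CM}$, and let $\sigma>2/3$. For (22) there is a start $(z^0,\mu_0)\in\mathcal N_\beta$ from which Algorithm 1 satisfies $\mu_t\ge ct^{-N}$ for some $c,N>0$ and all $t\ge1$. This remains true for any other choice of $\theta_t\in[0,1]$ that keeps the iterates in $\mathcal N_\beta$.*

*Proof.* We start with $y=F(x)$, which the iteration preserves. Put $\xi:=x_{12}$. Then $x-y=\begin{bmatrix}1&\xi\\\xi&0\end{bmatrix}$ has eigenvalues $1+\ell$ and $-\ell$, where $\ell:=(\sqrt{1+4\xi^2}-1)/2$. Since $\phi_\mu(z)=y-g_\mu^-(x-y)$, its off-diagonal entry is
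$$h_\mu(\xi)=\xi\,\frac{g_\mu^-(-\ell)-g_\mu^-(1+\ell)}{1+2\ell}.$$
Let $\xi\downarrow0$ and $\mu/\xi^2\to0$. The numerator of the fraction is $\ell+O(\mu)$, and its derivative in $\ell$ tends to $1$. Hence $h_\mu(\xi)$ and $h_0(\xi)$ are both $(1+o(1))\xi^3$, and $h_\mu'(\xi)=(3+o(1))\xi^2$. Both directions (4) therefore have
$$\Delta\xi=-(1/3+o(1))\xi .$$

Fix $\sigma'\in(2/3,\sigma)$. Choose $\xi_0>0$ small and $\mu_0:=\xi_0^{5/2}$, and choose the diagonal of $x^0$ so that $\phi_{\mu_0}(z^0)$ has zero diagonal. Then $(z^0,\mu_0)\in\mathcal N_\beta$. By induction, using (14), the sequences $\xi_t>0$ and $\mu_t/\xi_t^2$ are nonincreasing, and
$$\vartheta_t\xi_t/4\le\xi_t-\xi_{t+1}\le\sigma'\vartheta_t\xi_t/2 .$$
Since $\xi_{t+1}^2/\xi_t^2\ge1-\sigma'\vartheta_t\ge(1-\sigma\vartheta_t)^{\sigma'/\sigma}$, we obtain
$$\xi_t^2\ge\xi_0^2(\mu_t/\mu_0)^{\sigma'/\sigma}. \tag{23}$$

Next, $\mathrm{tr}[\phi_\mu(z)]=\mathrm{tr}[x]-k(\ell)$, where $k(\ell):=\mu g((1+\ell)/\mu)+\mu g(-\ell/\mu)$ is convex. At the iterates $k'(\ell)\ge1/2$, and $d^2\ell/d\xi^2\ge1$ on $[0,\xi_0]$. So $\mathrm{tr}[\phi_{\mu_t}(z^{t+1})]$ lies below its linearization at $z^t$ by at least
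$$\tfrac14(\xi_t-\xi_{t+1})^2\ge\vartheta_t^2\xi_t^2/64 .$$
Both this trace and its linearization are $O(\mu_t)$, by (4), (5) and the definition of $\mathcal N_\beta$. Thus $\vartheta_t^2\le C\mu_t/\xi_t^2$.

By (23), $\vartheta_t\le C'\mu_t^{1/N}$ with $N:=2\sigma/(\sigma-\sigma')$. Then (14) gives $\mu_{t+1}\ge\mu_t-C'\mu_t^{1+1/N}$. Once $\mu_t$ is small, $\mu_t^{-1/N}$ therefore increases by a bounded amount at each iteration, which proves the claim. $\square$

## 7. Possible extensions

Several questions remain open. For the CHKS function, Props. 3 and 5 leave the range $1/2\le\sigma\le2/3$ undecided. We do not know whether Algorithm 1 itself, with $\sigma<1/2$, converges linearly on every solvable problem, since its long steps are not covered by Lemma 4(b). Our upper bounds use the identity (7), so they do not apply to other members of $\mathcal{CM}$. They also use that $E$ is affine, and nonlinear monotone problems would need a further idea. Lastly, Prop. 4 depends on the curvature of $\mathcal S_+$. It would be interesting to know whether a comparable delay can occur for linear programs of fixed size.

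## References

[1] Burke, J., Xu, S.: The global linear convergence of a noninterior path-following algorithm for linear complementarity problems. Math. Oper. Res. **23**, 719–734 (1998)

[2] Burke, J., Xu, S.: Complexity of a noninterior path-following method for the linear complementarity problem. J. Optim. Theory Appl. **112**, 53–76 (2002)

[3] Chen, B., Xiu, N.: A global linear and local quadratic noninterior continuation method for nonlinear complementarity problems based on Chen-Mangasarian smoothing functions. SIAM J. Optim. **9**, 605–623 (1999)

[4] Chen, C., Mangasarian, O.L.: A class of smoothing functions for nonlinear and mixed complementarity problems. Comput. Optim. Appl. **5**, 97–138 (1996)

[5] Chen, X., Tseng, P.: Non-interior continuation methods for solving semidefinite complementarity problems. Math. Program. **95**, 431–474 (2003)

[6] Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J.: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026)

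[7] Hotta, K., Inaba, M., Yoshise, A.: A complexity analysis of a smoothing method using CHKS-functions for monotone linear complementarity problems. Comput. Optim. Appl. **17**, 183–201 (2000)

[8] Huang, Z.-H.: The global linear and local quadratic convergence of a non-interior continuation algorithm for the LCP. IMA J. Numer. Anal. **25**, 670–684 (2005)

[9] Kanzow, C.: Some noninterior continuation methods for linear complementarity problems. SIAM J. Matrix Anal. Appl. **17**, 851–868 (1996)

[10] Kanzow, C., Kleinmichel, H.: A new class of semismooth Newton-type methods for nonlinear complementarity problems. Comput. Optim. Appl. **11**, 227–251 (1998)

[11] Mizuno, S.: Polynomiality of infeasible-interior-point algorithms for linear programming. Math. Program. **67**, 109–119 (1994)

[12] Permenter, F.: A geodesic interior-point method for linear optimization over symmetric cones. SIAM J. Optim. **33**, 1006–1034 (2023)

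[13] Potra, F.A., Sheng, R.: A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming. SIAM J. Optim. **8**, 1007–1028 (1998)

[14] Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Study **14**, 206–214 (1981)

[15] Shida, M., Shindoh, S., Kojima, M.: Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP. SIAM J. Optim. **8**, 387–396 (1998)

[16] Tseng, P.: Analysis of a non-interior continuation method based on Chen-Mangasarian smoothing functions for complementarity problems. In: Fukushima, M., Qi, L. (eds), *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, Boston, pp. 381–404, 1999

[17] Xu, S., Burke, J.: A polynomial time interior-point path-following algorithm for LCP based on Chen-Harker-Kanzow smoothing techniques. Math. Program. **86**, 91–103 (1999)

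[18] Zhao, Y.-B., Li, D.: A globally and locally superlinearly convergent non-interior-point algorithm for $P_0$ LCPs. SIAM J. Optim. **13**, 1195–1221 (2003)
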